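# On Kolmogorov asymptotics of smoothed error estimators in linear discriminant analysis with many small groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the true error of linear discriminant analysis can be estimated from the training data when the number $K$ of groups grows while each group keeps a fixed number $m$ of observations, possibly one. The groups are equally likely and $p$-variate Gaussian, with arbitrary means and a common known covariance matrix. As $K,p\to\infty$, the resubstitution, plug-in and leave-one-out estimators all fail to be uniformly consistent. We show that smoothed resubstitution with the function $\Phi\{(p-mW)/\sqrt p\}$ of the classification margin $W$ has mean square error $O(1/K+\log K/p)$, uniformly in the means. For large $p$ this is the minimax order when $p\ge K\log K$, and it is within a factor $\log K$ of that order when $p$ is proportional to the total sample size. As $K,p\to\infty$, a uniformly consistent monotone smoothing function of the margin exists if and only if $\log K=o(p)$, and it is then asymptotically unique. Finally, a combination of bolstered estimators is consistent as $K\to\infty$, uniformly in both the means and the dimension.

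*AMS subject classification.* Primary 62H30; Secondary 62C20, 62E20.

*Keywords and phrases.* Double asymptotics, error estimation, many groups, minimax risk, smoothed resubstitution, true error.

## 1 Introduction

*1.1. LDA and error estimation.* The error of linear discriminant analysis (LDA) is usually estimated by resubstitution (Smith, 1947), by plugging in the sample means, or by leaving one observation out (Lachenbruch and Mickey, 1968). Glick (1978) and Snapinn and Knoke (1985) replaced the error count in resubstitution by a smooth function, and Hirst (1996) carried the idea to several groups.

Zollanvari and Genton (2013) studied smoothing for two Gaussian groups under Kolmogorov asymptotics, where the dimension and both sample sizes grow proportionally. They found the smoothing parameter that removes the limiting bias; it depends on the unknown Mahalanobis distance. Other consistent or bias-corrected estimators for two large groups are due to Zollanvari and Dougherty (2015), Watanabe et al. (2015), Tonda, Nakagawa and Wakaki (2017) and Nakagawa (2018). In all of this work, the size of every group tends to infinity.

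*1.2. Why many small groups?* In face or speaker recognition, the sample grows because more individuals are enrolled, and each supplies only a few observations. With $K$ groups of size $m$, the dimension can be proportional to the total sample size $n=Km$ while $m$ stays fixed. There are then $K(K-1)/2$ unknown distances, and deleting one observation changes a group substantially. When $m=1$, resubstitution is identically zero and leave-one-out is undefined. Can the true error be estimated at all?

Related work treats other questions. Hall, Marron and Neeman (2005) and Chan and Hall (2009) study classifiers with fixed sample sizes and growing dimension. Abramovich and Pensky (2019) bound the error with many groups, and Thrampoulidis, Oymak and Soltanolkotabi (2020) compute its limit for a fixed number of large groups. Zheng, Achanta and Benjamini (2016) extrapolate test accuracy to more classes. Bleakley and Ramdas (2026) ask when one example per class suffices to beat chance. We know of no earlier estimator of the true error from training data that is uniformly consistent with bounded group sizes.

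*1.3. Why smoothing?* Our starting point is a term that vanishes in the limits of Zollanvari and Genton (2013) and belongs to the approximations they call redundant. Their Theorems 4.1 and 4.2 compare the discriminant at a training point and at a new point from a group of size $n_0$. The mean is larger at the training point by $p/n_0$. The variance, by their (4.2) and (4.4), is smaller at the training point by exactly $p/n_0^2$. Neither difference involves the unknown distance.

This suggests shifting each training score by $p/n_0$ and restoring the missing variance by Gaussian smoothing. The shift is the familiar high-dimensional correction. The smoothing is negligible for large groups, but for small groups it is of the same order as the spread of the scores. We prove that these two corrections work simultaneously against all $K-1$ competing groups, however they are arranged, as long as $\log K=o(p)$.

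*1.4. Why a known covariance matrix?* We retain this assumption from Zollanvari and Genton (2013). With one observation per group there is no replication, so the covariance matrix is naturally supplied from outside the training sample.

*1.5. Organization of the paper.* Section 2 defines the classifier and the estimators. Section 3 proves the bias and risk bounds, the minimax lower bound, the transition at $\log K\asymp p$, and consistency beyond it. Section 4 treats the classical estimators. Sections 5 and 6 give numerical values and discuss what remains open.

## 2 LDA, true error, and its estimators

*2.1. LDA and its true error.* For $k=1,\dots,K$, with $K\ge2$, let $X_{k1},\dots,X_{kn_k}$ be independent samples from $N(\mu_k,\Sigma)$ in $\mathbb R^p$, with sample means $\bar X_k$. Since $\Sigma$ is known and positive definite, we transform the data so that $\Sigma=I$. LDA assigns $x$ to the group with the nearest sample mean. Put

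$$
M_k(x)=\min_{l\ne k}|x-\bar X_l|^2,\qquad W_k(x)=\tfrac12\{M_k(x)-|x-\bar X_k|^2\}.
$$

The *margin* $W_k$ is the smallest of the $K-1$ Anderson statistics comparing group $k$ with another group. For known mixing probabilities $\alpha_k$, the true error is

$$
\epsilon=\sum_k\alpha_k\epsilon^k,\qquad \epsilon^k=P\{W_k(X)\le0\mid\text{data}\},
$$

where $X\sim N(\mu_k,I)$ is a new observation. The *balanced model* has $n_k=m$ and $\alpha_k=1/K$.

*2.2. The smoothed resubstitution error estimator.* A *smoothing function* is a nonincreasing map $g:\mathbb R\to[0,1]$. In the balanced model it defines

$$
\hat\epsilon_g=\frac1{Km}\sum_{k,i}g\{W_k(X_{ki})\}.
$$

Resubstitution corresponds to $g(w)=I\{w\le0\}$. For general group sizes, the estimator we propose is

$$
\hat\epsilon_*=\sum_k\alpha_k\hat\epsilon_*^k,\qquad
\hat\epsilon_*^k=\frac1{n_k}\sum_{i=1}^{n_k}\Phi\left\{\frac{p-n_kW_k(X_{ki})}{\sqrt p}\right\},\tag{2.1}
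$$

where $\Phi$ is the standard normal distribution function. In the balanced model it has smoothing function $g_*(w)=\Phi\{(p-mw)/\sqrt p\}$. When $m=1$, it uses only the distance from each observation to its nearest neighbor.

*2.3. The plug-in and leave-one-out error estimators.* The plug-in estimator replaces $\mu_k$ by $\bar X_k$ in $\epsilon^k$. Leave-one-out classifies $X_{ki}$ after removing it from $\bar X_k$. We also consider *rescaled leave-one-out*, which multiplies the squared distance from $X_{ki}$ to the deleted mean by $1-n_k^{-2}$. That distance then has exactly the distribution it would have for a new observation.

Throughout, $\mathcal F_k$ denotes the data from all groups other than $k$, and $N$ is a standard normal variable independent of everything else. The symbol $\sup_\mu$ ranges over all configurations of the means. Positive constants $c,C$ are absolute unless stated otherwise.

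## 3 Main results

*3.1. The fundamental theorem for many groups.* The following bound holds conditionally on the competing groups, whatever their positions.

**Theorem 3.1.** *For all $p$, $K$, group sizes and means,*

$$
\left|\mathrm E(\hat\epsilon_*^k-\epsilon^k\mid\mathcal F_k)\right|\le\beta_k:=C\left\{\sqrt{\frac{\log K}{n_kp}}+\frac{\log(Kp)}p\right\}.
$$

*Proof.* We may assume $p\ge8$. Condition on $\mathcal F_k$, translate so that $\mu_k=0$, and put $s=1/n_k$. Denote the other sample means by $a_1,\dots,a_{K-1}$.

For $0\le\eta\le s$, let $(Z,Y)$ be centered Gaussian with $\operatorname{Cov}Z=I$, $\operatorname{Cov}Y=sI$ and $\operatorname{Cov}(Z,Y)=\eta I$. Define

$$
W=\tfrac12\left\{\min_l|Z-a_l|^2-|Z-Y|^2\right\},\qquad T_\eta=W-p\eta+\sigma_\eta N,\qquad \sigma_\eta^2=p\eta(2s-\eta).
$$

A new observation and $\bar X_k$ have this joint law with $\eta=0$. The pair $(X_{k1},\bar X_k)$ has it with $\eta=s$. Hence we must bound $|P(T_s\le0)-P(T_0\le0)|$.

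*Step 1: competitors at bounded distance.* Suppose that $|a_l|\le A$ for all $l$. Write $V=Z-Y$, and let $a$ be the point $a_l$ nearest to $Z$. Almost everywhere,

$$
\nabla_YW=V,\qquad\nabla_ZW=Y-a.
$$

For $\eta<s$, the joint density of $(Z,Y)$ satisfies $\partial_\eta f=\sum_j\partial_{z_j}\partial_{y_j}f$; this is the identity behind Price's (1958) theorem. The function $\nabla_Ye^{itW}=itVe^{itW}$ is locally Lipschitz with derivatives of polynomial growth. Two integrations by parts therefore give

$$
\partial_\eta\mathrm Ee^{itW}=\mathrm E\left[e^{itW}\{ipt+t^2(a-Y)^TV\}\right].
$$

Let $\psi_\eta$ be the characteristic function of $T_\eta$. Since $\partial_\eta\sigma_\eta^2=2p(s-\eta)$, we obtain

$$
\partial_\eta\psi_\eta(t)=t^2e^{-ip\eta t-\sigma_\eta^2t^2/2}\,\mathrm E(e^{itW}R),\qquad R=(a-Z)^TV+|V|^2-p(s-\eta).\tag{3.1}
$$

Given $Z$, we have $V\sim N\{(1-\eta)Z,\tau^2I\}$ with $\tau^2=s-\eta^2$. Put $\kappa=(1+it\tau^2)^{-1}$ and

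$$
\varphi=\mathrm E(e^{-it|V|^2/2}\mid Z)=\kappa^{p/2}\exp\{-it\kappa(1-\eta)^2|Z|^2/2\}.
$$

Completing the square gives

$$
\begin{aligned}
\mathrm E(Ve^{-it|V|^2/2}\mid Z)&=\kappa(1-\eta)Z\varphi,\\
\mathrm E(|V|^2e^{-it|V|^2/2}\mid Z)&=\{\kappa^2(1-\eta)^2|Z|^2+\kappa p\tau^2\}\varphi.
\end{aligned}
$$

Thus $|\mathrm E(e^{itW}R\mid Z)|=|\varphi\tilde R|$, where

$$
\begin{aligned}
\tilde R={}&\kappa(1-\eta)a^TZ-\eta(1-\eta)(|Z|^2-p)\\
&+(\kappa-1)\left[\{(\kappa+1)(1-\eta)^2-(1-\eta)\}|Z|^2+p\tau^2\right].
\end{aligned}
$$

Now $|\kappa|\le1$, $|\kappa-1|\le|t|s$, and $\mathrm E\max_l(a_l^TZ)^2\le CA^2\log K$. Consequently,

$$
(\mathrm E|\tilde R|^2)^{1/2}\le C\left(A\sqrt{\log K}+s\sqrt p+|t|sp\right).\tag{3.2}
$$

The chi-square moment generating function gives

$$
\mathrm E|\varphi|^2=\{1+t^2\tau^4+2t^2\tau^2(1-\eta)^2\}^{-p/2}.
$$

Also, $e^{-\sigma_\eta^2t^2/2}\le(1+2\eta st^2)^{-p/4}$. If $\eta\le1/2$, then $2\tau^2(1-\eta)^2\ge s/4$. Otherwise $2\eta s\ge s$. In both cases,

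$$
(\mathrm E|\varphi|^2)^{1/2}e^{-\sigma_\eta^2t^2/2}\le(1+st^2/4)^{-p/4}.\tag{3.3}
$$

Apply the Cauchy–Schwarz inequality in (3.1), use (3.2) and (3.3), and integrate over $0<\eta<s$. Both $T_0$ and $T_s$ have continuous distributions, and for $j=1,2$ and $p\ge8$,

$$
\int|t|^j(1+st^2/4)^{-p/4}\,dt\le C(ps)^{-(j+1)/2}.
$$

The inversion formula now yields

$$
\sup_x|P(T_s\le x)-P(T_0\le x)|\le\frac1{2\pi}\int\frac{|\psi_s(t)-\psi_0(t)|}{|t|}\,dt
\le C\left(\frac{A\sqrt{\log K}}p+\sqrt{\frac sp}\right).\tag{3.4}
$$

*Step 2: distant competitors.* For arbitrary $a_l$, write

$$
T_\eta=\min_l\left(\tfrac12|a_l|^2-a_l^TZ\right)+H,\qquad H=Z^TY-\tfrac12|Y|^2-p\eta+\sigma_\eta N.
$$

Here $\mathrm EH=-ps/2$, and $H-\mathrm EH$ is distributed as a sum of $p$ independent centered variables with subexponential norm at most $C\sqrt s$. If $A^2\ge4ps$, Bernstein's inequality gives

$$
P(H\le-A^2/4)\le\exp\left[-c\min\{A^4/(ps),A^2/\sqrt s\}\right]\le e^{-cA^2}.
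$$

If $|a_l|>A$, then $P(a_l^TZ>|a_l|^2/4)\le e^{-A^2/32}$. Hence deleting all $a_l$ with $|a_l|>A$ changes $P(T_\eta\le0)$ by at most $Ke^{-cA^2}$.

Choose $A^2=4ps+c^{-1}\log(Kp)$, so that this change is at most $1/p$. If no competitor remains, both probabilities are at most $1/p$. Otherwise apply (3.4) to those that remain. ∎

*3.2. The root mean square error.* The errors of different groups are dependent, because one sample mean can be the nearest competitor of many groups. We handle this by adapting the deletion argument of Rogers and Wagner (1978), deleting whole groups in place of single observations.

**Lemma 3.1.** *Let $\zeta_k$ and $\zeta_k^{(l)}$, $l\ne k$, be bounded functions of the data, with $\zeta_k^{(l)}$ not depending on group $l$. Suppose that $|\zeta_k|\le B$ and $\sum_{l\ne k}|\zeta_k-\zeta_k^{(l)}|\le B$. Then*

$$
\mathrm E\left[\sum_k\alpha_k\{\zeta_k-\mathrm E(\zeta_k\mid\mathcal F_k)\}\right]^2\le2B^2\sum_k\alpha_k^2.
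$$

*Proof.* Let $\xi_k$ and $\xi_k^{(l)}$ be $\zeta_k$ and $\zeta_k^{(l)}$ centered conditionally on $\mathcal F_k$. By independence of the groups, $\xi_k^{(l)}$ does not depend on group $l$. It is therefore orthogonal to both $\xi_l$ and $\xi_l^{(k)}$. For $k\ne l$, it follows that

$$
\mathrm E(\xi_k\xi_l)=\mathrm E\{(\xi_k-\xi_k^{(l)})(\xi_l-\xi_l^{(k)})\}.
$$

Using $2xy\le x^2+y^2$, we get

$$
\mathrm E\Big(\sum_k\alpha_k\xi_k\Big)^2\le\sum_k\alpha_k^2\Big\{\mathrm E\xi_k^2+\sum_{l\ne k}\mathrm E(\xi_k-\xi_k^{(l)})^2\Big\}.
$$

Conditional centering does not increase second moments, so each of the two terms in braces is at most $B^2$. ∎

**Theorem 3.2.** *For all $p$, $K$, group sizes, mixing probabilities and means,*

$$
\{\mathrm E(\hat\epsilon_*-\epsilon)^2\}^{1/2}\le\Big(8\sum_k\alpha_k^2\Big)^{1/2}+\sum_k\alpha_k\beta_k.
$$

*In particular, in the balanced model and for every $m\ge1$,*

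$$
\sup_\mu\mathrm E(\hat\epsilon_*-\epsilon)^2\le C\left(\frac1K+\frac{\log K}p\right).\tag{3.5}
$$

*Proof.* Take $\zeta_k=\hat\epsilon_*^k-\epsilon^k$. Obtain $\zeta_k^{(l)}$ by omitting $l$ from the minimum defining $M_k$, an empty minimum being $+\infty$. For each $x$, at most one such omission changes $M_k(x)$. Both $\hat\epsilon_*^k$ and $\epsilon^k$ average $[0,1]$-valued functions of $W_k(x)$ over points $x$ whose distribution does not involve the other groups. Lemma 3.1 thus applies with $B=2$, and Theorem 3.1 bounds the conditional means.

Inequality (3.5) is trivial if $\log K>p$. Otherwise $\beta_k\le C\sqrt{\log K/p}$. ∎

*3.3. A minimax lower bound.* The remaining results of this section concern the balanced model with $m$ fixed. We write $s=1/m$.

Our examples consist of *separated blocks*. Divide the groups into blocks and translate the blocks away from each other, keeping $p$ and $K$ fixed. With probability tending to one, the nearest competitor of an observation lies in its own block, unless that block is a single group, in which case its margin tends to infinity. The true error and the estimators of Section 2 therefore converge in $L^2$ to their values computed within blocks. Actual configurations approach this limit for each $p$ and $K$, so we may use it in lower bounds.

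*Separated pairs* means $\lfloor K/2\rfloor$ blocks of two groups, with one isolated group if $K$ is odd.

**Theorem 3.3.** *For every $m$ there are $c_m>0$ and $p_m$ such that, in the balanced model with $p\ge p_m$ and $K\ge2$,*

$$
\inf_{\hat\epsilon}\sup_\mu\mathrm E(\hat\epsilon-\epsilon)^2\ge c_m/K,
$$

*where the infimum is over all estimators.*

*Proof.* Use separated pairs with known midpoints and independent random mean differences. Each difference $\Delta$ is zero with probability $1/2$, and is otherwise uniform on the sphere $|\Delta|^2=\sqrt p$. For one pair, let $P_0$ and $P_1$ be the laws of the data in these two cases.

The difference of sample means, $\hat\Delta\sim N(\Delta,2sI)$, is sufficient. If $\Delta,\Delta'$ are independent and uniform on the sphere, then

$$
\int\frac{dP_1^2}{dP_0}=\mathrm E\exp\{\Delta^T\Delta'/(2s)\}\le e^{m^2/8}.
$$

Here we used $\mathrm Ee^{tU_1}\le e^{t^2/(2p)}$ for a uniform unit vector $U$. The inequality $\int\min(dP_0,dP_1)\ge(2\int dP_1^2/dP_0)^{-1}$ (Tsybakov, 2009, Lemmas 2.6 and 2.7) shows that the error probabilities of any test sum to at least $\omega=e^{-m^2/8}/2$.

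The average true error of the pair is

$$
e=\tfrac12-\tfrac12\{\Phi(w+u)-\Phi(w-u)\},\qquad u=\frac{\Delta^T\hat\Delta}{2|\hat\Delta|},
$$

where $w\sim N(0,s/2)$ is the error of the sample midpoint projected on $\hat\Delta/|\hat\Delta|$. If $\Delta=0$, then $e=1/2$. In the other case, $u\to(8s)^{-1/2}$ in probability as $p\to\infty$. Hence there is $d>0$, depending only on $m$, such that $e\le1/2-d$ with probability at least $1-\omega/2$ for all large $p$.

An estimator $T$ of $e$ defines the test $|T-1/2|\ge d/2$. Its Bayes mean square error is therefore at least $r=d^2\omega/16$.

The pairs are independent under the posterior distribution, and $\epsilon=(2/K)\sum_je_j$. The Bayes risk for $\epsilon$ is thus at least $4K^{-2}\lfloor K/2\rfloor r\ge r/K$. ∎

For fixed $m$ and large $p$, Theorems 3.2 and 3.3 identify the minimax order as $1/K$ whenever $p\ge K\log K$. Under the Kolmogorov condition $p/n\to J\in(0,\infty)$, with $n=Km$, the estimator (2.1) is within a factor $\log K$ of that order.

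*3.4. Uniqueness of the smoothing function and a phase transition.* We first record the behavior of a single pair.

**Lemma 3.2.** *Take two groups of fixed size $m$ with $|\mu_1-\mu_2|^2=2\lambda\sqrt p$, where $\lambda\ge0$ is fixed. If $X$ is a new observation from the first group, then as $p\to\infty$,*

$$
\frac{W_1(X)}{\sqrt p}\xrightarrow{D}N(\lambda,2s+s^2),\qquad
\frac{W_1(X_{11})-ps}{\sqrt p}\xrightarrow{D}N(\lambda,2s).
$$

*Proof.* Rotate the mean difference onto the first axis. That coordinate contributes $\lambda\sqrt p+O_P(p^{1/4})$ to the margin. The other coordinates contribute independent copies of $(A^2-B^2)/2$, where $(A,B)$ is centered normal with variances $1+s$ and $1+s-2\eta$ and covariance $1-\eta$. As before, $\eta=0$ for $X$ and $\eta=s$ for $X_{11}$. Each copy has mean $\eta$ and variance

$$
\tfrac12\{(1+s)^2+(1+s-2\eta)^2\}-(1-\eta)^2.
$$

The central limit theorem completes the proof. ∎

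**Theorem 3.4.** *In the balanced model with $m$ fixed, let $p\to\infty$ and $K=K_p\to\infty$. For any sequence of smoothing functions $g_p$, the following are equivalent:*

(i) $\sup_\mu\mathrm E(\hat\epsilon_{g_p}-\epsilon)^2\to0$;

(ii) $\sup_\mu|\mathrm E(\hat\epsilon_{g_p}-\epsilon)|\to0$;

(iii) $\log K/p\to0$ *and* $\sup_w\left|g_p(w)-\Phi\{(p-mw)/\sqrt p\}\right|\to0$.

*Proof.* Theorem 3.2 shows that (iii) implies (i), which implies (ii). Assume (ii).

*Step 1: pairs determine the smoothing function.* Put $\tilde g_p(x)=g_p(ps+s\sqrt p\,x)$. By Helly's theorem, every subsequence has a further subsequence converging to a nonincreasing function $\tilde g$ at its continuity points. Applying (ii) to separated pairs and using Lemma 3.2, we find for every $\lambda\ge0$ that

$$
\mathrm E\tilde g\left(\frac\lambda s+\sqrt{\frac2s}\,N\right)=\Phi\left(-\frac\lambda{\sqrt{2s+s^2}}\right)=\mathrm E\Phi\left(-\frac\lambda s-\sqrt{\frac2s}\,N\right).
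$$

The normal location family is complete on a half-line, so $\tilde g(x)=\Phi(-x)$. By monotonicity, $\tilde g_p$ converges uniformly to this limit. This proves the second part of (iii), and shows that (ii) also holds for $\hat\epsilon_*$.

*Step 2: exponentially large blocks require more smoothing.* Suppose that $\log K\ge c_0p$ along a subsequence, with $c_0>0$. We use a random codebook, as in the analysis of nearest-neighbor decoding (see Scarlett, Tan and Durisi, 2017).

Fix $\gamma>0$ and put $v=\gamma+s$. Define $\rho\in(0,1)$, $\theta>0$ and $I_0$ by

$$
\rho^2(1+\gamma)+\rho v=1+s,\qquad\rho=(1+\theta v)^{-1},\qquad
I_0=-\tfrac12\log\rho-\tfrac\theta2\{1+s-\rho(1+\gamma)\}.
$$

When $|x|^2=(1+\gamma)p$, the relative entropy of $N(\rho x,\rho vI)$ with respect to $N(x,vI)$ equals $pI_0$. Thus $I_0>0$. As $\gamma\to0$, we have $\rho\to1$ and $I_0\to0$, so we may choose $\gamma$ with $I_0<c_0$. Set

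$$
u_0=p\{1+s-\rho(1+\gamma)\}+\sqrt p,\qquad L=1+\left\lceil\exp(pI_0-\theta\sqrt p/2)\right\rceil.
$$

Then $L\le K$ for large $p$ in the subsequence.

Consider a block of $L$ groups whose means are drawn independently from $N(0,\gamma I)$. Their sample means are independent $N(0,vI)$. For one such sample mean $Y$, put $S=|x-Y|^2$. We have

$$
\mathrm Ee^{-\theta S/2}=\rho^{p/2}e^{-\theta\rho|x|^2/2}.
$$

Under the law $\tilde P$ tilted by $e^{-\theta S/2}$, the vector $x-Y$ is $N(\rho x,\rho vI)$.

Suppose that $|x|^2=(1+\gamma)p+O(\sqrt p)$ and $u=(1+s)p+O(\sqrt p)$. Under $\tilde P$, the variable $S$ is asymptotically normal with mean $u+O(\sqrt p)$ and variance of order $p$. For each fixed $d>0$, the probability $\tilde P(u-d\sqrt p\le S\le u)$ is therefore bounded away from zero. So, for some $c_d>0$,

$$
c_de^{\theta(u-d\sqrt p)/2}\le\tilde{\mathrm E}(e^{\theta S/2};S\le u)\le e^{\theta u/2}.
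$$

Undoing the tilt gives, uniformly over such $x$ and $u$,

$$
\log\{(L-1)P(S\le u)\}=\tfrac\theta2(u-\rho|x|^2-u_0)+o(\sqrt p).\tag{3.6}
$$

Let $X$ be a new or training observation from the first group. It is $N\{0,(1+\gamma)I\}$ and independent of the other sample means. Given $X=x$, the probability that $M_1(X)>u$ is $\{1-P(S\le u)\}^{L-1}$. Thus (3.6) implies

$$
M_1(X)=\rho|X|^2+u_0+o_P(\sqrt p).
$$

Each coordinate of $X-\bar X_1$ has variance $1+s-2\eta$ and covariance $1-\eta$ with the corresponding coordinate of $X$. The central limit theorem gives

$$
\frac{2W_1(X)-2p\eta}{\sqrt p}\xrightarrow{D}N(1,\nu_\eta^2),
$$

where

$$
\nu_\eta^2=2\{\rho^2(1+\gamma)^2+(1+s-2\eta)^2-2\rho(1-\eta)^2\}.
$$

Averaged over the random means, the expected true error of the block tends to $\Phi(-1/\nu_0)$. The expectation of $\hat\epsilon_*$ tends to $\Phi\{-1/(\nu_s^2+4s^2)^{1/2}\}$. These limits differ, because

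$$
\nu_0^2-\nu_s^2-4s^2=4(1-\rho)(2s-s^2)>0.
$$

For each large $p$, some deterministic block therefore has bias bounded away from zero. Take $\lfloor K/L\rfloor$ separated copies of it and isolate the remaining groups. The copies contain at least half of all groups, and isolated groups contribute zero to both $\epsilon$ and $\hat\epsilon_*$. This contradicts (ii). ∎

*3.5. Consistency in every dimension.* Theorem 3.4 concerns one family of estimators. To pass its threshold, we evaluate the distance to the nearest competitor at artificially perturbed points. Such perturbation is the idea of bolstering (Braga-Neto and Dougherty, 2004). Combining several noise levels follows simulation-extrapolation (Cook and Stefanski, 1994). Consider

$$
\hat\epsilon_b=\frac1K\sum_{k=1}^K\sum_{j=1}^q\mathrm E_Z\,h_j\left\{M_k\left(\bar X_k+\sqrt{v_j-s}\,Z\right)\right\},\tag{3.7}
$$

where $\mathrm E_Z$ integrates over an independent $Z\sim N(0,I)$, $v_j\ge1$, and the $h_j$ are bounded continuous functions.

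**Theorem 3.5.** *Fix $m\ge1$. In the balanced model, $q$, $v_j$ and $h_j$ can be chosen depending only on $(m,p,K)$ so that*

$$
\lim_{K\to\infty}\ \sup_{p\ge1}\ \sup_\mu\mathrm E(\hat\epsilon_b-\epsilon)^2=0.
$$

*Proof.* Let $f_v$ be the density of $v\chi_p^2$. For $Y\sim N(0,sI)$ and $|z|^2=r$, put $F(r,u)=P(|z-Y|^2\ge u)$. We claim that for every $\gamma>0$ there is $B=B(\gamma,m)$ such that, for every $p$, we can arrange

$$
\sum_j\|h_j\|_\infty\le B,\qquad
\int_0^\infty\sup_u\Big|f_1(r)F(r,u)-\sum_jf_{v_j}(r)h_j(u)\Big|\,dr\le\gamma.\tag{3.8}
$$

First fix $p$. The map $r\mapsto F(r,\cdot)$ is bounded and continuous in the supremum norm. Hence $f_1(r)F(r,u)$ can be approximated, in the norm of (3.8), by finite sums $\sum_ia_i(r)h_i(u)$ with $a_i\in L^1$ and $h_i$ bounded and continuous. The span of $\{f_v:v\ge1\}$ is dense in $L^1(0,\infty)$, because a bounded function orthogonal to it vanishes by uniqueness of Laplace transforms. This gives (3.8) with a bound that may depend on $p$.

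For large $p$, substitute

$$
r=p+\sqrt{2p}\,x,\qquad u=p(1+s)+\sqrt{2p}\,y,\qquad v=1+\lambda\sqrt{2/p}.
$$

Write $\phi=\Phi'$. By Stirling's formula and Scheffé's lemma, the density $f_v$, expressed in the variable $x$, converges in $L^1$ to $\phi(x-\lambda)$. For each $x$, the central limit theorem gives

$$
F(r,u)\to\Phi\{(x-y)/\sqrt{2s+s^2}\}
$$

uniformly in $y$. The span of $\{\phi(\cdot-\lambda):\lambda\ge0\}$ is dense in $L^1(\mathbb R)$, again by uniqueness of Laplace transforms. As above, some finite sum $\sum_j\phi(x-\lambda_j)h_j(y)$ approximates $\phi(x)\Phi\{(x-y)/\sqrt{2s+s^2}\}$ within $\gamma/2$.

By dominated convergence, this one sum gives (3.8) for all sufficiently large $p$. The finitely many remaining dimensions were handled above, which proves the claim.

Given $\mathcal F_k$, the perturbed point in (3.7) has law $N(\mu_k,v_jI)$. Let $U$ be a uniform unit vector and put $u_r=M_k(\mu_k+\sqrt r\,U)$. The conditional bias for group $k$ is

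$$
\int_0^\infty\mathrm E_U\Big\{\sum_jf_{v_j}(r)h_j(u_r)-f_1(r)F(r,u_r)\Big\}\,dr.
$$

By (3.8), its absolute value is at most $\gamma$. For $K\ge3$, the deletion argument of Theorem 3.2 applies with the constant $2B+1$. Therefore

$$
\{\mathrm E(\hat\epsilon_b-\epsilon)^2\}^{1/2}\le\gamma+(2B+1)\sqrt{2/K}.
$$

Let $\gamma\to0$ sufficiently slowly as $K\to\infty$. ∎

## 4 Consequences for the classical estimators

*4.1. Two large groups.* Take $K=2$, with both sample sizes proportional to $p$. Theorem 3.1 gives

$$
\sup_\mu|\mathrm E(\hat\epsilon_*-\epsilon)|=O(\log p/p).
$$

Thus (2.1) removes the limiting bias in the setting of Zollanvari and Genton (2013), without using the Mahalanobis distance. The smoothing width $\sqrt p/n_k$ tends to zero there, and only the shift matters in the limit.

*4.2. Many small groups.* For a pair at distance $\delta$ with estimated distance $\hat\delta$, Zollanvari and Genton (2013) use the smoother $\Phi\{-W/(b\hat\delta)\}$. Their optimal parameter is

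$$
b_{\rm opt}=\delta^{-2}\sqrt{J'(J'+2\delta^2)},\qquad J'=2p/m.
$$

We apply it within pairs, supplying the true $\delta$. *Shifted resubstitution* uses $g(w)=I\{w\le p/m\}$.

**Theorem 4.1.** *In the balanced model, fix $m$ and $\lambda>0$, and let $K,p\to\infty$. For separated pairs with $\delta^2=2\lambda\sqrt p$, the expectations have the following limits, where $s=1/m$.*

| Quantity | Limit |
|---|---|
| True error and $\hat\epsilon_*$ | $\Phi(-\lambda/\sqrt{2s+s^2})$ |
| Resubstitution and plug-in | $0$ |
| Leave-one-out ($m\ge2$) | $1$ |
| Shifted resubstitution and smoothing with $b_{\rm opt}$ | $\Phi(-\lambda/\sqrt{2s})$ |
| Rescaled leave-one-out ($m\ge2$) | $\Phi(-\lambda/\sqrt{2s+2s^2})$ |

*Proof.* Lemma 3.2 gives the limits for the true error, $\hat\epsilon_*$, resubstitution and shifted resubstitution.

Since $\hat\delta^2/p\to2s$ in probability, the plug-in estimate $\Phi(-\hat\delta/2)$ tends to zero. At a training point, $W/p\to s$ in probability, while $b_{\rm opt}\sim s\sqrt p/\lambda$. Hence $W/(b_{\rm opt}\hat\delta)\to\lambda/\sqrt{2s}$.

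For leave-one-out, the squared distances to the deleted mean and to the competing mean, divided by $p$, tend to $1/(1-s)$ and $1+s$. The first is larger, so the estimate tends to one.

After rescaling, the variables $A$ and $B$ in the proof of Lemma 3.2 both have variance $1+s$, and their covariance is $\sqrt{1-s^2}$. Then $(A^2-B^2)/2$ has mean zero and variance $2s+2s^2$, which gives the last row. ∎

## 5 Numerical examples and discussion

*5.1. Numerical values.* The following table evaluates the limits in Theorem 4.1 at $\lambda=1$. These are values of the formulas, not simulations.

| Quantity | $m=1$ | $m=2$ |
|---|---|---|
| True error and $\hat\epsilon_*$ | 0.282 | 0.186 |
| Resubstitution and plug-in | 0 | 0 |
| Leave-one-out | undefined | 1 |
| Shifted resubstitution and smoothing with $b_{\rm opt}$ | 0.240 | 0.159 |
| Rescaled leave-one-out | undefined | 0.207 |

*5.2. Discussion.* Once their centers are corrected, the resubstitution margins in Theorem 4.1 have too little variance and the leave-one-out margins have too much. Only the first defect can be repaired by adding noise. Smoothing was introduced to reduce the variance of an error estimator, but here it is needed for consistency.

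The proof of Theorem 3.1 also explains the threshold. The term that cannot be cancelled is $a^TZ$, the alignment of an observation with its nearest competitor. Against subexponentially many relevant competitors, this term is $o(p)$. Against exponentially many it can be of order $p$, and the required amount of smoothing then depends on the unknown configuration.

## 6 Conclusion

For equally likely Gaussian groups of fixed size with a common known covariance matrix, the true error of LDA can be estimated consistently as the number of groups grows. This holds in every dimension and even with one observation per group. When $\log K=o(p)$, the explicit estimator (2.1) suffices, and as $K,p\to\infty$ it is asymptotically the only monotone smoothing of the margin that does.

Several questions remain. The upper and lower risk bounds differ by a factor $\log K$ when $p\asymp K$. Theorem 3.5 is an existence result and gives no rate. The variance term in Theorem 3.2 does not improve with the group sizes, so that theorem is not informative for fixed $K$. Estimated covariance matrices and non-Gaussian groups are not covered.
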